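\documentclass[leqno,fleqn]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\tend}{t_{\mathrm{end}}}
\newcommand{\ltot}{\lambda_{\mathrm{tot}}}
\newcommand{\Dr}{\mathcal{D}}
\newcommand{\Vr}{\mathcal{V}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\f}{\varphi}

\title{Serial symbol selection by parallel neural dynamics:\\
Gradient Symbolic Computation over large alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient Symbolic Computation is a stochastic neural dynamics governed by a temperature $T$ and a quantization strength $q$. We ask what it computes when the number $F$ of symbols is large. For sparse weights and a broad class of annealing schedules, we prove that as $F\to\infty$ the dynamics converges to an explicit serial process. Roles are filled one at a time, each by a softmax of its current input, and are never revised. The temperature of the softmax is $3q/2F$, whatever the value of $T$. The parameter $T$ sets the waiting time, which increases with the noise and which we determine together with its prefactor. Over times up to a stretched exponential in $F$, cooling at fixed $q$ therefore returns a sample rather than an optimum, and raising $q$ at fixed $T$ returns a structure that ignores the grammar. Suitable constant parameters, however, sample sparse tree grammars correctly in quasi-polynomial time.
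\end{abstract}

\section{Introduction: Neural choice among many symbols}

\subsection{The background of the work}

A speaker selects each word from a vocabulary of tens of thousands. If such choices are made by continuous neural dynamics, it matters how the dynamics behaves when the number of available symbols is large. We study this for \emph{Gradient Symbolic Computation} (GSC; Smolensky, Goldrick, \& Mathis, 2014).

In GSC a symbol structure assigns one of $F$ \emph{fillers} to each of $R$ \emph{roles}, and is embedded in a vector space by a tensor product representation (Smolensky, 1990). The network performs noisy gradient ascent, at temperature $T$, on $H+qQ$. The \emph{Harmony} $H$ encodes a grammar, and the \emph{quantization Harmony} $Q$ draws the state towards embedded structures. Simulations and bifurcation analyses have shown how such networks can parse sentences by passing through blends of symbols (Cho \& Smolensky, 2016; Cho, Goldrick, \& Smolensky, 2017; Cho, Goldrick, Lewis, \& Smolensky, 2018).

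The mathematical theory is due to Tupper, Smolensky, and Cho (2018). Their Theorem~4.2 says that as $q\to\infty$ the equilibrium distribution tends to the Boltzmann distribution, proportional to $e^{H/T}$, on structures. Their Theorem~4.4 says that sufficiently slow cooling at a large fixed $q$ finds the maximum of $H+qQ$. In both results $T$ controls how random the output is, and $q$ controls how discrete it is. Both results hold the alphabet fixed and allow unlimited time. That paper leaves open the analysis of schedules in which $q$ grows during the computation.

\subsection{The technical problem}

We let the alphabet grow, and ask two questions.
\begin{equation}\label{eq:problem}
\textrm{The large-alphabet problem}
\end{equation}
\begin{enumerate}
\item \textit{Output.} Started from a blend of all the fillers and annealed in $q$, in $T$, or in both, which distribution on structures does the network produce as $F\to\infty$?
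\item \textit{Time.} When does each role acquire its filler?
\end{enumerate}

For large $F$, noise holds a role in a blend, because there are many more ways to spread activation than to concentrate it. The role acquires a symbol only when one unit makes a rare excursion over this entropic barrier. We compute the rate of that event for every unit, up to a factor $1+o(1)$. The result answers both parts of \eqref{eq:problem}, and shows that:
\begin{itemize}
\item a network whose units all evolve in parallel makes its symbolic decisions serially and irrevocably;
\item the randomness of those decisions is set by $q$ and not by $T$;
\item the two usual kinds of schedule do not have their intended effects, even over very long times;
\item for a natural class of grammars, Boltzmann sampling needs no schedule at all.
\end{itemize}

The classical theory of escape rates (Kramers, 1940; Bovier, Eckhoff, Gayrard, \& Klein, 2004) concerns energy barriers in a fixed dimension, and does not apply directly. The closest analogue of our barrier is the free energy well of Langevin dynamics for tensor PCA, identified by Ben Arous, Gheissari, and Jagannath (2020). Ben Arous, Gerbelot, and Piccolo (2024) showed that a bounded number of planted directions are recovered one after another. For recent work on such models see Das and Schramm (2026) and Gheissari, Grant, and Yu (2026). That literature is concerned with recovery thresholds and with the order of recovery or mixing times. Here $F$ directions compete, and the law of the winner is decided by factors of order one in their rates. We obtain these factors from test functions that solve a Poisson equation, an idea used for metastability in fixed dimension by Evans and Tabrizian (2016) and Rezakhanlou and Seo (2023). Our proofs use only It\^o's formula and optional stopping.

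Section~\ref{sec:setup} defines the dynamics and the limiting process. Section~\ref{sec:basic} describes a role that has not yet chosen a filler. Section~\ref{sec:results} proves the limit theorem, Section~\ref{sec:schedules} applies it to particular schedules, and Section~\ref{sec:discussion} discusses its scope.

\section{The formal setting and a preview of the results}\label{sec:setup}

We use the model of Tupper et al.\ (2018). The state is $y\in\mathbb{R}^{FR}$, with one unit $i=(\f,\rho)$ for each filler $\f$ and role $\rho$. We write $y_\rho\in\mathbb{R}^F$ for the part of $y$ in role $\rho$, and $e_i$ for a coordinate vector. With $W$ symmetric, let
\[
H(y)=\tfrac12y^TWy+b^Ty,\qquad
Q(y)=-\tfrac12\sum_\rho\Big\{(\|y_\rho\|^2-1)^2+\sum_\f y_{\f\rho}^2(1-y_{\f\rho})^2\Big\}.
\]
The dynamics is
\begin{equation}\label{eq:sde}
dy=\nabla\big(H+q(t)Q\big)(y)\,dt+\sqrt{2T(t)}\,dB,\qquad 0\le t\le\tend .
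\end{equation}
A \emph{partial structure} is a vector $x$ in which each $x_\rho$ is either a coordinate vector (the role is \emph{filled}) or zero (it is \emph{empty}). The \emph{grid} $\Gr$ consists of those with no empty role. The \emph{output} $[y]$ is obtained by rounding each coordinate of $y$ to the nearest integer. Distances between laws are in total variation.

Two combinations of the parameters govern the limit:
\begin{equation}\label{eq:ThetaLambda}
\Theta=\frac{3q}{2F},\qquad \Lambda=\frac{4F^3T^2}{27q^2}=\frac{FT^2}{3\Theta^2}.
\end{equation}
An informal calculation, on which no proof relies, shows where they come from. In a blend, $\|y_\rho\|^2\approx1/2$. Each unit then has variance $1/2F$, so it must feel a restoring force $-2FTy_i$. Together with the cubic term of $qQ$, this gives the potential $FTy_i^2-qy_i^3$, which has a barrier of height $T\Lambda$ at $y_*=2FT/3q$. An input $b_i$ lowers the barrier by $b_iy_*$. It therefore multiplies the escape rate by $e^{b_iy_*/T}=e^{b_i/\Theta}$, and $T$ cancels.

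We fix $R$ and a constant $C_0$, and let $F\to\infty$. The Harmony, the schedule and the initial state may all depend on $F$. Put $K=10^5$ and $L=F^{1/1000}$; we have not tried to optimize these numbers. Let $\|W\|_\infty$ be the largest absolute row sum of $W$. We assume the following, uniformly in $t\le\tend$.
\begin{enumerate}
\item[(A1)] \textit{The schedule.} The functions $q,T$ are positive and $C^1$, the ratio $q/T$ is nondecreasing, and
\[
\frac qT\ge100F,\qquad \Lambda\ge K\log F,\qquad
\frac{|\dot q|}{q}+\frac{|\dot T|}{T}\le F^{3/4}T,\qquad \int_0^{\tend}FT\,dt\le e^{L}.
\]
\item[(A2)] \textit{The grammar.} $\|W\|_\infty+\|b\|_\infty=o(\Theta\sqrt\Lambda)$, and $F^{-1}\sum_\f b_{\f\rho}^4\le C_0\Theta^4$ for every $\rho$.
\item[(A3)] \textit{The initial blend.} $1/2\le\|y_\rho(0)\|^2\le1$ for every $\rho$, and $|y_i(0)|\le C_0F^{-1/2}$ for every $i$.
\end{enumerate}
Thus $q/T$ may range from order $F$ to order $F^{3/2}/\sqrt{\log F}$. Note that $\Theta\sqrt\Lambda=T\sqrt{F/3}$. The equal blend $y_i(0)=F^{-1/2}$ satisfies (A3).

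The \emph{serial process} $S(t)$ is the Markov jump process on partial structures that starts at $0$ and, for each unit $i=(\f,\rho)$ of an empty role, jumps from $x$ to $x+e_i$ at rate
\begin{equation}\label{eq:rate}
\frac{FT}{\pi}\exp\Big(-\Lambda-\kappa_\rho+\frac{(Wx+b)_i}{\Theta}\Big),
\qquad
\kappa_\rho=\frac12+\frac1{2F}\sum_\f\Big(2+\frac{b_{\f\rho}}{\Theta}\Big)^2 .
\end{equation}
It makes no other jumps. Under (A1)--(A3) we will prove the following.

\medskip
{\bf Fact 1.} The distance between the laws of $[y(\tend)]$ and $S(\tend)$ tends to zero (Theorem~\ref{thm:main}).

{\bf Fact 2.} For fixed $q$, the limiting law of the completed output does not depend on how $T$ is lowered. If the roles do not interact, it is the Boltzmann distribution at temperature $3q/2F$ (Corollary~\ref{cor:fixedq}).

{\bf Fact 3.} For fixed $T$, growing $q$, and bounded $\|W\|_\infty$ and $\|b\|_\infty$, the completed output is asymptotically uniform on the grid (Corollary~\ref{cor:fixedT}).

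{\bf Fact 4.} Sparse probabilistic grammars on a tree of roles can be sampled with constant $q$ and $T$ in time $\exp(\log^3F)$ (Corollary~\ref{cor:tree}).

\section{Basic Properties of the Dynamics as $F\to\infty$}\label{sec:basic}

In this section and the next we measure time by $\int2FT\,dt$, and still call it $t$. The computation ends at a time $t_*\le2e^L$, and all time intervals are understood to be cut off there. Constants $C$ and $O(\cdot)$ depend only on $R$ and $C_0$. All estimates are for large $F$, and are uniform over times and units. For an It\^o process $X$, we write $\Dr X$ for its drift and $\Vr X$ for the rate of its quadratic variation.

Put
\[
\sigma=(6\Lambda)^{-1/2},\qquad \alpha=\frac{q}{2FT}=\frac{\sigma\sqrt{2F}}3,\qquad
g=\frac{Wy+b}{\Theta},\qquad \gamma=\frac b\Theta .
\]
By (A1), $\sigma$ is nondecreasing, $\sigma\le(6K\log F)^{-1/2}$, and $\alpha\ge50$. The logarithmic derivatives of $\sigma$ and $\Theta$ are at most $F^{-1/4}$ in size. Let $t_1$ be the first time at which $\sigma\ge L^{-2}$, or $t_*$ if there is none. After $t_1$ we have $\alpha\ge4F^{0.49}$.

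Fix a role, and let $\av{\cdot}$ denote the average over its $F$ units. With $s=\|y_\rho\|^2$ and $f(a)=3a-2a^2$, equation \eqref{eq:sde} becomes
\[
dy_i=\Big[\alpha y_i\big(1-2s+f(y_i)\big)+\frac{\sigma g_i}{\sqrt{2F}}\Big]dt+F^{-1/2}dB_i .
\]
We separate the length of $y_\rho$ from its direction. Let $w_i=y_i\sqrt{F/s}$, so that $\av{w^2}=1$, and let $\bar f=\av{w^2f(y)}$. It\^o's formula gives
\begin{align}
\Dr s&=2\alpha s(1-2s+\bar f)+1+\sigma\sqrt{2s}\,\av{gw}, & \Vr s&=4s/F,\label{eq:s}\\
\Dr w_i&=-\mu w_i+\alpha f(y_i)w_i+\frac{\sigma g_i}{\sqrt{2s}}, &
d[w_i,w_j]&=\frac1s\Big(\delta_{ij}-\frac{w_iw_j}F\Big)dt,\label{eq:w}
\end{align}
where
\begin{equation}\label{eq:mu}
\mu=\frac{F-1}{2sF}+\alpha\bar f+\frac{\sigma\av{gw}}{\sqrt{2s}},
\qquad \alpha f(y_i)=\sigma\sqrt{2s}\,w_i\big(1-\tfrac23y_i\big).
\end{equation}
Units of different roles have zero covariation. By \eqref{eq:w}, an average of the form $\av{G_i(w_i)}$ has quadratic variation rate at most $\av{G_i'(w_i)^2}/(sF)$. As long as $s\le1.1$ in all roles, (A2) and $\|W\|_{\mathrm{op}}\le\|W\|_\infty$ give
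\begin{equation}\label{eq:g}
\sigma g_i=o(1),\qquad \sigma^2\av{(g-\gamma)^2}=o(1/F),\qquad |\av{gw}|\le\av{g^2}^{1/2}\le C .
\end{equation}

Most of our estimates come from one elementary bound.

\begin{lem}\label{lem:restore}
Let $\tau\le\tau'\le\tau+\ell$ be stopping times. Suppose that on $[\tau,\tau']$, whenever $X>0$, we have $\Dr X\le-cX$ and $\Vr X\le v$. If $h>0$ and $m=ch^2/v\ge4$, then with probability at least $1-2c\ell e^{-m/4}$,
\[
X(t)<e^{-c(t-\tau)}X(\tau)_++h\qquad\text{for all }t\in[\tau,\tau'].
\]
\end{lem}
\begin{proof}
The process $Y=X-e^{-c(t-\tau)}X(\tau)_+$ starts at or below $0$, and $\Dr Y\le-cY$ when $Y>0$. Let $k=ch/v$ and $G(Y)=e^{ku}-1-ku$, where $u=(Y-h/2)_+$. The function $G$ has a locally Lipschitz derivative, so It\^o's formula applies. When $Y>h/2$,
\[
\Dr G(Y)\le-\tfrac12chk(e^{ku}-1)+\tfrac12vk^2e^{ku}=\tfrac12cm .
\]
Since $G(h)\ge e^{m/2}/2$, optional stopping shows that $Y$ reaches $h$ with probability at most $c\ell me^{-m/2}\le2c\ell e^{-m/4}$.
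\end{proof}

Except in Lemma~\ref{lem:calm}, we always use this with $c\le F$ and $m\ge L^{3/2}$. The conclusion then holds over the whole computation, and for $O(F)$ processes at once, \emph{with high probability}, that is, with probability $1-o(1)$. Once a bound has been proved with high probability, we stop the process at its first violation. This affects only an event of probability $o(1)$, and lets us use the bound in later drift computations without conditioning on it.

\begin{lem}\label{lem:apriori}
With high probability, in every role and at all times,
\[
0.4\le s\le1.1,\qquad w_i\ge-L,\qquad \av{w_-^6}\le C,\qquad \mu\ge\frac1{2s}-C\sigma\ge0.45 .
\]
Also, with high probability, $w_i\le L$ for all $i$ and all $t\le t_1$.
\end{lem}
\begin{proof}
We work up to the first time at which one of the first three bounds becomes an equality. Until then $|y_i|\le1.05$, so $f(y_i)\ge0$ when $y_i\ge0$, and the negative $y_i$ are $o(1)$. Hence $-o(1)\le\bar f\le9/8$ and $\alpha\bar f\ge-2\sigma\av{w_-^3}$. With \eqref{eq:mu} and \eqref{eq:g} this gives the bound on $\mu$. The value $0.45$ is valid for large $F$ whatever constant is chosen in the third bound.

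By \eqref{eq:s}, $\Dr s\le-1$ when $s\ge1.08$, and $\Dr s\ge1$ when $s\le0.45$. Apply Lemma~\ref{lem:restore} to $s-1.08$ and to $0.45-s$, with $c=1$, $h=0.02$ and $v=5/F$.

When $w_i<0$ we have $\Dr w_i\ge0.45|w_i|-o(1)$, and always $\Vr w_i\le2.5$. Apply the lemma to $-w_i-1$ with $h=L/2$. The same inequalities give $\Dr\av{w_-^6}\le-\av{w_-^6}+C'$ for an absolute constant $C'$, and $\Vr\av{w_-^6}\le CL^{10}/F$. So $\av{w_-^6}$ stays below one plus the larger of $C'$ and its initial value. We take the constant in the third bound to be larger than this.

Finally, if $t<t_1$ and $1\le w_i\le L$, then $\alpha f(y_i)\le2/L$, so $\Dr w_i\le-0.4w_i$. Apply the lemma to $w_i-1$ with $h=L/2$.
\end{proof}

In these variables the barrier is near $w_i=1/\sigma$, and its height is about $\mu^3/6\sigma^2$. To find the escape rate we must therefore know $\mu$ to within $o(\sigma^2)$. Let $\beta_\rho$ be the first time after $t_1$ at which some unit of role $\rho$ has $w_i\ge L^{10}$, or two of its units have $\sigma w_i\ge3/4$. Put $\mu_\rho=1+2\kappa_\rho\sigma^2$.

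\begin{lem}\label{lem:blend}
With high probability, for every role $\rho$, every unit $i$ of $\rho$, and all $t\in[t_1+L,\beta_\rho]$,
\[
\Dr w_i=-\mu_\rho w_i+\sigma(w_i^2+g_i)+O\big(\sigma^3(1+|w_i|)\big),\qquad \Vr w_i=2+O(F^{-1/4}).
\]
\end{lem}
\begin{proof}
All statements refer to times before $\beta_\rho$. Then $y_i$ and $\bar f$ are $O(F^{-0.49})$, so $\Dr s=-4\alpha s\big(s-\frac12+O(F^{-0.49})\big)$. Lemma~\ref{lem:restore}, applied to $\pm(s-\frac12)-F^{-0.4}$ with $c=F^{0.49}$ and $h=F^{-0.4}$, gives $|s-\frac12|\le F^{-1/3}$ from time $t_1+1$ on. This yields the formula for $\Vr w_i$. By \eqref{eq:w}--\eqref{eq:g} it also yields
\begin{equation}\label{eq:reduced}
\Dr w_i=-\mu w_i+\sigma(w_i^2+g_i)+O(F^{-1/4}),\qquad
\mu=1+\sigma\av{w^3+\gamma w}+O(F^{-1/4}).
\end{equation}
We now estimate $\mu$ in three steps, each of which takes a further time $L/4$. Recall that $\sigma\ge L^{-2}$, so errors of order $F^{-1/4}$ are $o(\sigma^3)$.

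First, if $0<\sigma w_i\le3/4$, then $\Dr w_i\le-w_i/5+1$, because $\mu\ge1-C\sigma$. At most one unit lies above this range, and it contributes $O(L^{70}/F)$ to $\av{w_+^6}$ and to its drift. Hence $\Dr\av{w_+^6}\le-\av{w_+^6}+C$, while $\Vr\av{w_+^6}\le CL^{100}/F$. Lemmas~\ref{lem:restore} and~\ref{lem:apriori} give $\av{w^6}\le C$, and so $\mu=1+O(\sigma)$.

Second, let $\He_n$ be the monic Hermite polynomials, which satisfy $\He_n''-w\He_n'=-n\He_n$. Consider $X=\av{a\,\He_n(w)}$, where either $a=1$ and $1\le n\le4$, or $a=\gamma$ and $1\le n\le2$. Using \eqref{eq:g}, \eqref{eq:reduced}, the slow variation of $\Theta$, and the bounds on $\av{w^6}$ and $\av{\gamma^4}$, we find
\begin{equation}\label{eq:hermite}
\Dr X=-nX+\big\langle a\,\He_n'(w)\,[\sigma(w^2+\gamma)-(\mu-1)w]\big\rangle+O(F^{-1/4}),\qquad \Vr X\le C/F .
\end{equation}
The middle term is $O(\sigma)$. Lemma~\ref{lem:restore}, applied to $\pm X-C\sigma$ with $c=1$ and $h=L^{-5}$, shows that each such $X$ is $O(\sigma)$. Since
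\begin{equation}\label{eq:split}
\av{w^3+\gamma w}=\av{\He_3}+3\av{\He_1}+\av{\gamma\He_1},
\end{equation}
it follows that $\mu=1+O(\sigma^2)$.

Third, we insert these estimates back into \eqref{eq:hermite}. We use $w^2=\He_2+1$, $\He_3'=3\He_2$, and $w^2\He_2=\He_4+5\He_2+2$. The result is
\[
\Dr\av{\He_3}=-3\big(\av{\He_3}-2\sigma\big)+O(\sigma^2),\qquad
\Dr\av{a\He_1}=-\av{a\He_1}+\sigma\av{a(1+\gamma)}+O(\sigma^2).
\]
The targets $2\sigma$ and $\sigma\av{a(1+\gamma)}$ change at rate $O(F^{-1/4})$. By the same lemma, the averages are within $O(\sigma^2)$ of them. Now \eqref{eq:reduced} and \eqref{eq:split} give
\[
\mu=1+\sigma^2\av{5+4\gamma+\gamma^2}+O(\sigma^3)=\mu_\rho+O(\sigma^3).\qedhere
\]
\end{proof}

\section{Mathematical Results for Large Alphabets}\label{sec:results}

Put $\omega=(\log F)^{1/4}$ and $\bar w=1/\sigma+\omega$, a level just beyond the barrier. Note that $\sigma\omega\to0$, and that $\bar w\le2L^2$ after $t_1$. We say that a unit \emph{fires} when $w_i$ reaches $\bar w$. We show that a unit which fires takes over its role, and then find the rate at which units fire.

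\subsection{Above the barrier, convergence to a symbol}

The first lemma says that the other units stay out of the way.

\begin{lem}\label{lem:calm}
Let $\tau\ge t_1$ be a stopping time. With high probability, every unit with $\sigma w_j\le1/5$ at time $\tau$ has $\sigma w_j<1/4$ throughout $[\tau,\tau+L]$.
\end{lem}
\begin{proof}
For $1\le w_j\le1/4\sigma$, Lemma~\ref{lem:apriori} gives
\[
\Dr w_j\le-\big(0.45-\sqrt{2.2}/4\big)w_j+o(1)\le-w_j/20.
\]
Apply Lemma~\ref{lem:restore} to $w_j-1$, with $c=1/20$, $v=2.5$, $\ell=L$ and $h=20\sqrt{\log F}$. It fails with probability at most $LF^{-2}$ for each of the $RF$ units. This suffices, because $\sigma h\le20/\sqrt{6K}<0.03$ and $\sigma$ changes by a factor $1+o(1)$ over the interval.
\end{proof}

\begin{lem}\label{lem:takeover}
Suppose that a unit $i$ of role $\rho$ fires at a stopping time $\tau\in[t_1+L,\beta_\rho)$, and that the other units of $\rho$ then have $\sigma w_j\le1/5$. Apart from an event of probability $o(1)$, those units satisfy $|y_j|<1/2$ for all $t\ge\tau$, and $\|y_\rho-e_i\|\le F^{-1/5}$ for all $t\ge\tau+L$.
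\end{lem}
\begin{proof}
By Lemma~\ref{lem:calm}, the other units of $\rho$ satisfy $\sigma w_j<1/4$ until time $\tau+L$. We follow $w_i$ through three ranges.

\emph{From $\bar w$ to $L^{10}$.} Here Lemma~\ref{lem:blend} applies. The process $Y=w_i-1/\sigma$ starts at $\omega$. Since $1/\sigma$ is nonincreasing, while $Y\ge\sqrt\omega$ we have
\[
\Dr Y\ge\sigma w_i\big(Y-O(\sigma)\big)-o(1)\ge Y/2 .
\]
So $e^{(t-\tau)/4}/Y$ is a supermartingale in this range. The probability that $Y$ leaves the range at $\sqrt\omega$ is at most $\omega^{-1/2}$. The probability that it has not left by time $\tau+L/4$ is at most $L^{10}e^{-L/16}$.

\emph{From $L^{10}$ to $0.995\sqrt F$.} Put $\xi_j=w_j/\sqrt F$, so that $\sum_j\xi_j^2=1$. For $w_i\ge1$, equations \eqref{eq:w}--\eqref{eq:g} give
\begin{equation}\label{eq:compete}
\Dr w_i=\alpha w_i\sum_{j\ne i}\xi_j^2\big(f(y_i)-f(y_j)\big)+O(w_i).
\end{equation}
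Let $L^9\le w_i\le0.995\sqrt F$. Then $f(y_i)\ge0.9\sqrt s\,\xi_i\ge0.56\,\xi_i$, while $f(y_j)\le3(y_j)_+=o(\xi_i)$ for $j\neq i$. Since $\sigma w_i\ge L^7$, we obtain $\Dr w_i\ge\sigma w_i^2/C$, and hence $\Dr(1/w_i)\le-L^{-2}/C$. The process $1/w_i$ starts at $L^{-10}$. So $w_i$ leaves this range at its lower end with probability at most $1/L$, and the expected time to leave is $O(L^{-8})$.

\emph{Beyond $0.995\sqrt F$.} From here on we do not use Lemma~\ref{lem:calm}. While $\xi_i\ge0.99$, the other units have $|y_j|\le0.142\sqrt s$, so that $f(y_i)-f(y_j)\ge(0.89-0.43)\sqrt s\ge1/4$. By \eqref{eq:compete}, the process $X=1-\xi_i$ satisfies $\Dr X\le-F^{0.49}X+C$ and $\Vr X\le2.5/F$. Apply Lemma~\ref{lem:restore} to $X-CF^{-0.49}$ with $h=F^{-0.46}$. It shows that $\xi_i>0.99$ from now on, and that $X\le F^{-0.45}$ after one unit of time. Then $\bar f=f(\sqrt s)+O(F^{-0.45})$, and \eqref{eq:s} becomes
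\[
\Dr s=2\alpha s\big[(1-\sqrt s)(1+4\sqrt s)+O(F^{-0.45})\big].
\]
Applying the lemma to $\pm(s-1)-F^{-0.42}$, with $c=F^{0.49}$ and $h=F^{-0.42}$, gives $|s-1|\le F^{-0.4}$ after one more unit of time. Finally $\|y_\rho-e_i\|\le|\sqrt s-1|+\sqrt{2X}\le F^{-1/5}$.
\end{proof}

\subsection{Below the barrier, the rate of firing}

Fix a partial structure $x$. Indices now range over the units of its empty roles. Let $\hat g_i=(Wx+b)_i/\Theta$. On the present time scale the rates \eqref{eq:rate} are
\[
\lambda_i=\frac1{2\pi}\exp(-\Lambda-\kappa_\rho+\hat g_i),\qquad \ltot=\sum_i\lambda_i .
\]
Since $\hat g_i=o(\sqrt\Lambda)$ and $\Lambda\ge K\log F$, we have for all $t$ and $x$
\begin{equation}\label{eq:small}
\ltot\le F^{-1}e^{-0.9\Lambda}.
\end{equation}

At a time $t\ge t_1+L$, we say that the network is \emph{waiting at $x$} if two conditions hold. Each role filled in $x$ has $\|y_\rho-x_\rho\|\le F^{-1/5}$. Each empty role has $t\le\beta_\rho$ and all $w_i\le\bar w$. In that case $\|y-x\|_\infty\le F^{-1/5}$, so $\sigma(g_i-\hat g_i)=o(F^{-1/5})$. Lemma~\ref{lem:blend} then gives
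\begin{equation}\label{eq:oneD}
\Dr w_i=D_i(w_i)+o\big(\varepsilon(w_i)\big),\qquad
D_i(w)=-\mu_\rho w+\sigma(w^2+\hat g_i),\qquad \varepsilon(w)=\sigma^{5/2}\sqrt{1+w^2}.
\end{equation}

We build test functions for the two drifts $D_i\pm\varepsilon$. For $w\in[-L,\bar w]$, let
\[
U_i^\pm(w)=-\int_0^w(D_i\pm\varepsilon),\qquad
p_i^\pm(w)=e^{U_i^\pm(w)}\int_{-L}^we^{-U_i^\pm},\qquad
\psi_i^\pm(w)=\lambda_i^\pm\int_{-L}^wp_i^\pm ,
\]
where $\lambda_i^\pm$ is chosen so that $\psi_i^\pm(\bar w)=1$. All of these depend on $t$. The function $\psi_i^\pm$ increases from $0$ to $1$ and solves
\begin{equation}\label{eq:poisson}
(\psi_i^\pm)''+(D_i\pm\varepsilon)(\psi_i^\pm)'=\lambda_i^\pm .
\end{equation}

\begin{lem}\label{lem:psi}
For $t>t_1$, each function $\psi=\psi_i^\pm$ satisfies
\begin{gather}
L^{-3}\psi\le\psi'\le CL^2(\psi+\lambda_i),\label{eq:psiprime}\\
\psi\big(\tfrac1{5\sigma}\big)\ge e^{-0.9\Lambda},\qquad
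\psi\big(\tfrac1{4\sigma}\big)\le e^{-0.8\Lambda},\qquad
e^{-0.16\Lambda}\le\psi\big(\tfrac3{4\sigma}\big)\le e^{-0.15\Lambda}.\label{eq:levels}
\end{gather}
While the network is waiting at $x$, the processes $\psi_i^\pm=\psi_i^\pm(t,w_i(t))$ satisfy
\begin{equation}\label{eq:psidrift}
\Dr\psi_i^+\le(1+o(1))\lambda_i-L^{-9}\psi_i^+,\qquad
\Dr\psi_i^-\ge(1-o(1))\lambda_i+L^{-9}\psi_i^- .
\end{equation}
\end{lem}
\begin{proof}
We drop the indices on $U$, $p$ and $\psi$. We have $U'''=-2\sigma+O(\sigma^{5/2})$ and $\sigma\hat g_i=o(1)$. So $U'$ is concave, with zeros $a_0=o(1)$ and $a_1=1/\sigma+o(1)$, at which $U''$ equals $1+o(1)$ and $-1+o(1)$ respectively. Moreover $U(a_0)=o(1)$, and
\[
U(a_1)=\frac{\mu_\rho^3}{6\sigma^2}-\hat g_i+o(1)=\Lambda+\kappa_\rho-\hat g_i+o(1).
\]
On $[-L,\bar w]$ we have $U\ge w^2/7-1$. Hence $\int_{-L}^we^{-U}$ is bounded above, is bounded away from zero for $w\ge0$, and equals $\sqrt{2\pi}+o(1)$ for $w\ge1/2\sigma$.

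The function $p$ increases on $[-L,a_1]$. Indeed $p'=1+U'p$ is positive at $-L$ and on $[a_0,a_1]$. At a first zero of $p'$ in $(-L,a_0)$ we would have $p''=U''p>0$, which is impossible. It follows that the integral of $p$ over $[-L,1/2\sigma]$ is at most $CL^2e^{\Lambda/2+o(\Lambda)}$. On $[1/2\sigma,\bar w]$, Taylor's theorem gives $U\le U(a_1)-(w-a_1)^2/4$. Since $\omega\to\infty$, dominated convergence yields
\[
1/\lambda_i^\pm=\int_{-L}^{\bar w}p=(2\pi+o(1))e^{U(a_1)},
\qquad\text{that is,}\qquad \lambda_i^\pm=(1+o(1))\lambda_i .
\]

For $w=z/\sigma$ with $z\in(0,1)$ fixed, monotonicity gives $p(w-1)\le\psi(w)/\lambda_i^\pm\le3L^2p(w)$. Both $U(w-1)$ and $U(w)$ equal $(3z^2-2z^3+o(1))\Lambda$. So $-\Lambda^{-1}\log\psi(w)$ is within $10^{-3}$ of $1-3z^2+2z^3$. At $z=1/5$, $1/4$ and $3/4$ this polynomial equals $0.896$, $27/32$ and $5/32$, which proves \eqref{eq:levels}.

On $[a_1,\bar w]$, the function $U$ decreases by at most $\omega^2$. Therefore $p(v)\le e^{\omega^2}p(w)$ whenever $-L\le v\le w\le\bar w$, and $\psi\le3L^2e^{\omega^2}\psi'\le L^3\psi'$. The upper bound in \eqref{eq:psiprime} follows by integrating \eqref{eq:poisson} from $-L$, since $|U'|\le CL^2$.

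Next, $|\partial_tU|\le CL^6F^{-1/4}$ and $|\partial_t\bar w|\le CL^2F^{-1/4}$. The logarithmic time derivative of $p$ is thus $O(L^6F^{-1/4})$. So is that of $\lambda_i^\pm$, because $\psi'(\bar w)\le CL^2$. Hence $|\partial_t\psi|\le F^{-1/5}\psi=o(\varepsilon\psi')$, where we used \eqref{eq:psiprime} and $\varepsilon\ge L^{-5}$. It\^o's formula, with \eqref{eq:oneD} and \eqref{eq:poisson}, now gives
\[
\Dr\psi_i^\pm=\partial_t\psi+(D_i+o(\varepsilon))\psi'+(1+O(F^{-1/4}))\psi''
=(1+o(1))\lambda_i\mp(1+o(1))\varepsilon\psi' .
\]
Since $\varepsilon\psi'\ge L^{-8}\psi$, this proves \eqref{eq:psidrift}.
\end{proof}

\subsection{As $F\to\infty$, convergence to the serial process}

\begin{thm}\label{thm:main}
Assume {\rm(A1)--(A3)}. As $F\to\infty$,
\begin{enumerate}
\item the total variation distance between the laws of $[y(\tend)]$ and $S(\tend)$ tends to zero;
\item with high probability, $\|y(\tend)-[y(\tend)]\|_\infty\le F^{-1/5}$, and in each filled role this bound holds in the Euclidean norm;
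\item with high probability, in each role at most one activation ever exceeds $1/2$ during $[0,\tend]$.
\end{enumerate}
\end{thm}

In words, the network ends near a partial structure, that structure has the law of the serial process, and no choice is revised along the way. The assumptions survive truncation of the schedule, so part~1 holds at every earlier time as well. It therefore also gives the distribution of the time at which each role is filled.

\begin{proof}
\emph{The stages.} We construct stopping times $\tau_0=t_1<\tau_1<\cdots$ and partial structures $x_0=0,x_1,\dots$, where $x_k$ has $k$ filled roles. For $k\ge1$, one unit fires at time $\tau_k$. We will show that, with high probability,
\begin{equation}\label{eq:induct}
\text{at time $\tau_k$, every non-firing unit of a hitherto empty role has $\sigma w_j\le1/5$.}
\end{equation}
For $k=0$ this follows from Lemma~\ref{lem:apriori} if $t_1>0$, and from (A3) if $t_1=0$.

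Suppose \eqref{eq:induct} holds, with $k<R$ and $\tau_k+L<t_*$. By Lemmas~\ref{lem:calm} and~\ref{lem:takeover}, at time $\tau'=\tau_k+L$ the network is waiting at $x=x_k$, and all units of its empty roles have $\sigma w_i<1/4$. Let $\tau$ be the first later time at which
\begin{enumerate}
\item[(a)] a unit of an empty role fires, or
\item[(b)] two units of empty roles have $\sigma w_i\ge3/4$, or
\item[(c)] $t=t_*$, or
\item[(d)] one of the earlier high-probability bounds is violated.
\end{enumerate}
The network is waiting at $x$ throughout $[\tau',\tau]$. If unit $i$ fires at time $\tau$, we set $\tau_{k+1}=\tau$ and $x_{k+1}=x+e_i$. If no unit fires, or if $\tau_k+L\ge t_*$, all later stages have time $\infty$. Let $\hat S(t)$ equal $x_k$ on $[\tau_k,\tau_{k+1})$, and $0$ before $t_1$. Expectations involving $\tau'$ and $\tau$ are taken over the event that the stage occurs.

\emph{Units fire one at a time.} Let $\Psi^\pm=\sum_i\psi_i^\pm$. On $[\tau',\tau]$ at most one unit has $\sigma w_i>3/4$. By \eqref{eq:levels} the others contribute at most $RFe^{-0.15\Lambda}=o(1)$ to $\Psi^\pm$, so $\Psi^\pm\le2$. Since $\Dr\Psi^-\ge\ltot/2$, optional stopping gives
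\begin{equation}\label{eq:clock}
\EE\int_{\tau'}^\tau\ltot\,dt\le4 .
\end{equation}
Let $\Pi=\sum_{i\ne j}\psi_i^+\psi_j^+$. By \eqref{eq:w}, distinct units have covariation rate $O(L^4/F)$. So \eqref{eq:psiprime} and \eqref{eq:psidrift} give
\[
\Dr\Pi\le(2+o(1))\ltot\Psi^+-2L^{-9}\Pi+\frac{CL^8}F\big(\Pi+2\ltot\Psi^++\ltot^2\big)
\le3\ltot(\Psi^++\ltot).
\]
Put $Z=e^{0.9\Lambda}\Pi+F^{-1/2}\Psi^+$. Because $\Lambda$ is nonincreasing, \eqref{eq:small} gives
\[
\Dr Z\le3F^{-1}(\Psi^++\ltot)+F^{-1/2}(2\ltot-L^{-9}\Psi^+)\le3F^{-1/2}\ltot .
\]
By \eqref{eq:levels}, $Z(\tau')=o(1)$, and so $\EE Z(\tau)=o(1)$ by \eqref{eq:clock}. But \eqref{eq:levels} also shows that $Z(\tau)\ge1$ in case (b), and in case (a) if a second unit has $\sigma w_j>1/5$. These events therefore have probability $o(1)$. This proves \eqref{eq:induct} for $k+1$.

For case (c), put $Z'=\exp\big(\Lambda/2+L^{-9}(t-t_*)\big)\Psi^+$. Then $Z'(\tau')=o(1)$ and $\Dr Z'\le2F^{-1}\exp(L^{-9}(t-t_*))$, so $\EE Z'(\tau)=o(1)$. If $\tau=t_*$ and some unit then has $\sigma w_i\ge3/4$, we have $Z'(\tau)\ge1$. Hence, apart from an event of probability $o(1)$, $\Psi^\pm(\tau)=o(1)$ in case (c).

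\emph{The law of the firings.} Fix a set $A$ of partial structures, and let
\[
u(t,x)=1+\PP\big(S(t_*)\in A\mid S(t)=x\big)\in[1,2].
\]
The backward equation is $\partial_tu(t,x)=-\sum_i\lambda_i\big(u(t,x+e_i)-u(t,x)\big)$. In particular $|\partial_tu|\le1/F$, by \eqref{eq:small}. On $[\tau',\tau]$ consider the bounded process
\[
V=u(t,x)(1-\Psi^+)+\sum_iu(t,x+e_i)\psi_i^- .
\]
By \eqref{eq:psidrift} and the backward equation, and since $u\ge1$,
\[
\Dr V\ge-o(1)\ltot+(L^{-9}-F^{-1})(\Psi^++\Psi^-)\ge-o(1)\ltot .
\]
Thus $\EE V(\tau)\ge\EE V(\tau')-o(1)$, by \eqref{eq:clock}. At the start, $V(\tau')=u(\tau_k,x_k)+o(1)$. At the end, the previous step and $\psi_i^\pm(\bar w)=1$ show that $V(\tau)=u(\tau,\hat S(\tau))+o(1)$ with high probability.

Write $u_k=u(\tau_k\wedge t_*,\hat S(\tau_k\wedge t_*))$. If $\tau_k+L\ge t_*$, then $|u_{k+1}-u_k|\le L/F$. Together with the last paragraph, this shows that $\EE u_{k+1}\ge\EE u_k-o(1)$. Before $t_1$ we have $\Lambda\ge L^4/6$, so \eqref{eq:small} and $t_*\le2e^L$ give $u_0=u(0,0)+o(1)$. Grid points are absorbing for $S$, so $u_R=u(t_*,\hat S(t_*))$. Summing over the $R$ stages,
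\[
\PP(\hat S(t_*)\in A)\ge\PP(S(t_*)\in A)-o(1),
\]
with an error that does not depend on $A$. Hence the laws of $\hat S(t_*)$ and $S(t_*)$ are at distance $o(1)$.

\emph{The output.} If $t_*\le L$, no unit fires. Otherwise we apply the result just proved with $t_*-L$ in place of $t_*$, and compare the expected numbers of filled roles at the two times. The expected number of firings in $(t_*-L,t_*]$ is then at most $L/F+o(1)$. When there are none, Lemma~\ref{lem:takeover} covers every filled role, and the units of empty roles have $|y_i|\le CL^2F^{-1/2}$. So $[y(t_*)]=\hat S(t_*)$ with high probability, and parts 1 and 2 follow. Part 3 follows from Lemma~\ref{lem:takeover} and the same bound on empty roles.
\end{proof}

\section{Consequences for schedules of $q,T$}\label{sec:schedules}

We return to the original time scale.

\subsection{For fixed $q$, cooling yields a sample at temperature $3q/2F$}

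Let $\nu_\Theta$ be the law on $\Gr$ produced by the following procedure. Start from $x=0$. Among the units $i=(\f,\rho)$ of empty roles, choose one with probability proportional to
\begin{equation}\label{eq:softmax}
\exp\big((Wx+b)_i/\Theta-\kappa_\rho\big),
\end{equation}
and add $e_i$ to $x$. Repeat until no role is empty.

\begin{cor}\label{cor:fixedq}
Assume {\rm(A1)--(A3)}, with $q$ constant in time and $\int_0^{\tend}F^2Te^{-\Lambda}\,dt\to\infty$. Then the law of the output is at distance $o(1)$ from $\nu_\Theta$, whatever the schedule for $T$. If $W=0$, then $\nu_\Theta$ is the Boltzmann distribution of $H$ at temperature $\Theta=3q/2F$.
\end{cor}
\begin{proof}
The rates \eqref{eq:rate} depend on time only through the common factor $FTe^{-\Lambda}/\pi$, so the successive jumps of $S$ follow \eqref{eq:softmax}. By (A2), $\kappa_\rho$ and $\av{\hat g}$ are bounded. By Jensen's inequality, each empty role is therefore filled at rate at least $F^2Te^{-\Lambda}/C$. So $S(\tend)\in\Gr$ with high probability, and Theorem~\ref{thm:main} gives the first claim. If $W=0$, the fillers are chosen independently, with probabilities proportional to $e^{b_{\f\rho}/\Theta}$.
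\end{proof}

For example, let $W=0$, let $b$ be bounded, and take $q=2F/3$. The constant temperature $T=\sqrt{3K\log F/F}$ yields a Boltzmann sample at temperature $1$ by time $F^K$. Cooling to this value from $T=1/150$, as slowly as (A1) permits, yields the same law. Although the final temperature tends to zero, the probability of any one structure, including the best, tends to zero as well.

\subsection{For fixed $T$, increasing $q$ yields a uniform structure}

Cho et al.\ (2017) hold $T$ fixed and raise $q$. For a fixed alphabet, the equilibrium theory suggests that doing so slowly gives a Boltzmann sample at temperature $T$. For a large alphabet, the network does not choose until $q$ is so large that the grammar no longer affects the choice.

\begin{cor}\label{cor:fixedT}
Let $T$ be a constant independent of $F$, let $\|b\|_\infty$ be bounded, and let $\|W\|_\infty\le F^{1/3}$. Assume {\rm(A1)} and {\rm(A3)}. Then the law of the output is at distance $o(1)$ from its law when $H=0$. If the output lies in $\Gr$ with high probability, its law is at distance $o(1)$ from the uniform distribution on $\Gr$.
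\end{cor}
\begin{proof}
Assumption (A2) holds, because $\Theta\ge150T$ and $\Theta\sqrt\Lambda=T\sqrt{F/3}$. By \eqref{eq:small}, the serial process jumps while $\sigma<L^{-2}$ with probability $o(1)$. Afterwards $\Theta=\sigma T\sqrt{2F}\ge TF^{0.498}$, so the rates \eqref{eq:rate} are $1+o(1)$ times those for $H=0$. Each process jumps at most $R$ times, so the two can be coupled to agree with high probability. Now apply Theorem~\ref{thm:main} to both. For $H=0$, the serial process treats all fillers of a role alike, which gives the last claim.
\end{proof}

\subsection{For constant $q,T$, Boltzmann sampling of tree grammars}

When roles interact, $\nu_\Theta$ need not be a Boltzmann distribution. Take $R=2$, $b=0$ and $\Theta=1$, with $F$ divisible by four. Give weight $2\log F$ to each grammatical pair of fillers, and weight $0$ to all other pairs. Let the grammatical pairs form a bipartite graph made of $F/2$ isolated edges and $F/4$ disjoint four-cycles. At every temperature up to $1$, the Boltzmann distribution is asymptotically uniform on the $3F/2$ edges, and gives the isolated edges total mass $1/3$. Under $\nu_1$ the first filler is uniform, and with high probability the second is one of its partners. So the isolated edges receive mass $1/2+o(1)$. This is the \emph{label bias} of locally normalized models (Lafferty, McCallum, \& Pereira, 2001). By Corollary~\ref{cor:fixedq}, GSC exhibits it at the parameter values \eqref{eq:constant} below.

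On a tree the bias can be removed by writing the grammar in terms of its marginals, a standard reparametrization (Wainwright \& Jordan, 2008). Let the roles be the vertices of a tree. Let $P$ be a distribution on $\Gr$ that is Markov on the tree, with marginals $P_\rho$ on vertices and $P_{\rho\rho'}$ on edges. We call $P$ a \emph{sparse tree grammar} if
\begin{itemize}
\item along each edge, each filler has at most $C_0$ partners of positive probability;
\item all values of $P_\rho$, and all nonzero values of $P_{\rho\rho'}$, are at least $F^{-C_0}$;
\item $F^{-1}\sum_\f\log^4(FP_\rho(\f))\le C_0$ for every $\rho$.
\end{itemize}
Define $H$ by
\[
b_{\f\rho}=\log\big(FP_\rho(\f)\big),\qquad
W_{\f\rho,\f'\rho'}=\log\frac{F\,P_{\rho\rho'}(\f,\f')}{P_\rho(\f)P_{\rho'}(\f')}
\]
when $\rho,\rho'$ are adjacent and $P_{\rho\rho'}(\f,\f')>0$. All other weights are zero.

\begin{cor}\label{cor:tree}
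Let $P$ be a sparse tree grammar, and assume {\rm(A3)}. Take
\begin{equation}\label{eq:constant}
q=2F/3,\qquad T=\sqrt{3\log^3F/F},\qquad \tend=\exp(\log^3F).
\end{equation}
Then the law of the output, the distribution $P$, and the Boltzmann distribution of $H$ at temperature $1$ are all at distance $o(1)$ from one another.
\end{cor}
\begin{proof}
Here $\Theta=1$, $\Lambda=\log^3F$, and $\|W\|_\infty+\|b\|_\infty=O(\log F)$. So Corollary~\ref{cor:fixedq} applies, and it remains to identify $\nu_1$.

The first filler, in whichever role $\rho$ is chosen, has law $P_\rho$. Suppose that the filled roles form a connected set. An empty role $\rho'$ adjacent to this set has exactly one filled neighbor $\rho$, say with filler $\f$. Each partner $\f'$ of $\f$ has
\[
\exp\big((Wx+b)_{\f'\rho'}\big)=F^2P_{\rho\rho'}(\f,\f')/P_\rho(\f),
\]
and these numbers sum to $F^2$. The corresponding numbers for all units that are not such partners sum to at most $RF$, and the $\kappa_\rho$ are bounded. So, up to an error $O(1/F)$, the next role is adjacent to the filled set and is chosen independently of the fillers. Its filler is drawn from the conditional law under $P$, given the neighboring filler. By the Markov property, $\nu_1$ is within $O(1/F)$ of $P$.

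Finally, $e^{H(x)}=F^{2R-1}P(x)$ on the support of $P$. Consider the structures whose pairs have probability zero on exactly a given set of $k\ge1$ edges. Cutting those edges shows that their total weight is at most $F^{2R-1-k}$. So the Boltzmann distribution is also within $O(1/F)$ of $P$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} answers both parts of \eqref{eq:problem}. It is consistent with the results of Tupper et al.\ (2018), which take the long-time limit first. Reaching equilibrium requires roles to change their fillers. With a large alphabet this does not happen once within the times allowed by (A1), and the output is decided by the way each role first leaves its blend.

The serial process is familiar from other settings. It fills masked positions in a random order, each from a softmax given the positions already filled, as do order-agnostic autoregressive models (Uria, Murray, \& Larochelle, 2014) and absorbing diffusion models (Austin, Johnson, Ho, Tarlow, \& van den Berg, 2021). In phonology, serial and parallel evaluation of Harmony are usually treated as rival architectures (Prince \& Smolensky, 1993; McCarthy, 2010). Here a form of serial evaluation arises from a parallel network. This also gives a mechanism for garden path effects: an early choice is made without regard to the roles that are still empty, and is then kept.

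The results are asymptotic, and our constants are far too crude to say how large $F$ must be in practice. They are proved for a fixed number of roles, with independent noise in the filler/role coordinates. They do not cover schedules that pass beyond $\Lambda=K\log F$ before the roles are filled. Nor do they cover dense weights, such as those coupling whole word classes, which violate (A2). With dense weights a blend in one role may influence the choice in another. Whether this lets the network look ahead, and so recover some of the parallelism of Harmonic Grammar, is a question we leave open.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Austin, J., Johnson, D.~D., Ho, J., Tarlow, D., \& van den Berg, R. (2021). Structured denoising diffusion models in discrete state-spaces. \emph{Advances in Neural Information Processing Systems, 34}.

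Ben Arous, G., Gerbelot, C., \& Piccolo, V. (2024). Langevin dynamics for high-dimensional optimization: The case of multi-spiked tensor PCA. arXiv:2408.06401.

Ben Arous, G., Gheissari, R., \& Jagannath, A. (2020). Algorithmic thresholds for tensor PCA. \emph{Annals of Probability, 48}, 2052--2087.

Bovier, A., Eckhoff, M., Gayrard, V., \& Klein, M. (2004). Metastability in reversible diffusion processes I. \emph{Journal of the European Mathematical Society, 6}, 399--424.

Cho, P.~W., Goldrick, M., Lewis, R.~L., \& Smolensky, P. (2018). Dynamic encoding of structural uncertainty in gradient symbols. \emph{Proceedings of the 8th Workshop on Cognitive Modeling and Computational Linguistics}, 19--28.

Cho, P.~W., Goldrick, M., \& Smolensky, P. (2017). Incremental parsing in a continuous dynamical system: Sentence processing in Gradient Symbolic Computation. \emph{Linguistics Vanguard, 3}.

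Cho, P.~W., \& Smolensky, P. (2016). Bifurcation analysis of a Gradient Symbolic Computation model of incremental processing. \emph{Proceedings of the 38th Annual Conference of the Cognitive Science Society}.

Das, A., \& Schramm, T. (2026). Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part II: Langevin dynamics. arXiv:2610.38206.

Evans, L.~C., \& Tabrizian, P.~R. (2016). Asymptotics for scaled Kramers--Smoluchowski equations. \emph{SIAM Journal on Mathematical Analysis, 48}, 2944--2961.

Gheissari, R., Grant, C., \& Yu, T. (2026). Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008.

Kramers, H.~A. (1940). Brownian motion in a field of force and the diffusion model of chemical reactions. \emph{Physica, 7}, 284--304.

Lafferty, J., McCallum, A., \& Pereira, F. (2001). Conditional random fields: Probabilistic models for segmenting and labeling sequence data. \emph{Proceedings of the 18th International Conference on Machine Learning}, 282--289.

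McCarthy, J.~J. (2010). An introduction to Harmonic Serialism. \emph{Language and Linguistics Compass, 4}, 1001--1018.

Prince, A., \& Smolensky, P. (1993). \emph{Optimality Theory: Constraint interaction in generative grammar}. Technical report, Rutgers University and University of Colorado.

Rezakhanlou, F., \& Seo, I. (2023). Scaling limit of small random perturbation of dynamical systems. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques, 59}, 867--903.

Smolensky, P. (1990). Tensor product variable binding and the representation of symbolic structures in connectionist systems. \emph{Artificial Intelligence, 46}, 159--216.

Smolensky, P., Goldrick, M., \& Mathis, D. (2014). Optimization and quantization in gradient symbol systems. \emph{Cognitive Science, 38}, 1102--1138.

Tupper, P., Smolensky, P., \& Cho, P.~W. (2018). Discrete symbolic optimization and Boltzmann sampling by continuous neural dynamics: Gradient Symbolic Computation. arXiv:1801.03562.

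Uria, B., Murray, I., \& Larochelle, H. (2014). A deep and tractable density estimator. \emph{Proceedings of the 31st International Conference on Machine Learning}, 467--475.

Wainwright, M.~J., \& Jordan, M.~I. (2008). Graphical models, exponential families, and variational inference. \emph{Foundations and Trends in Machine Learning, 1}, 1--305.

\endgroup
\end{document}
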